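# One-Sided Double Robustness of the Efficient Score for the Survival Odds Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the efficient score for the treatment effect in a proportional odds model whose baseline is an unspecified function of time and covariates. Suppose that the treatment and censoring probabilities are correct but the baseline is wrong. We show that the score is then biased at every nonzero effect, yet it cannot exaggerate: all its population roots lie between zero and the truth. This yields a lower confidence bound that is valid for an arbitrary bounded baseline estimator and efficient for an accurate one. Among smooth transformation models, exaggeration is impossible if and only if the error density is log-concave and the cross-ratio function is nondecreasing.

## 1 Introduction

Rava, Bradic and Xu (2023) studied the efficient score for the conditional survival odds ratio when the effects of time and covariates are left unspecified. They suggested it as a route to doubly robust estimation. For a fixed covariate value this is a two-sample problem, whose efficiency theory was developed by Wu (1995) without censoring and is covered by Dabrowska (2007) with censoring. Doubly robust estimators are available for ratios of survival probabilities (Zhao et al., 2026). They are also available for the odds ratio of a binary outcome, but there they use a model for treatment given the outcome, which randomization does not supply (Tchetgen Tchetgen et al., 2010).

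In this paper we ask whether a wrong baseline can make the efficient score overstate the treatment effect. We show that it cannot, whatever the allocation, the censoring and the size of the error. We then determine all smooth transformation models with this property. They include the whole $G^\rho$ family of Harrington and Fleming (1982), and hence the Cox model. They exclude every Box–Cox model strictly between proportional odds and proportional hazards.

The closest earlier results concern attenuation caused by omitting covariates (Gail et al., 1984; Bretagnolle and Huber-Carol, 1988; Neuhaus and Jewell, 1993). Here the working baseline is arbitrary, so it may also invent or overstate covariate effects. Biases of known sign arise for quadratic functionals (Liu et al., 2026), and Zhang and Janson (2020), Kallus (2022) and Dorn et al. (2025) have used such biases for one-sided inference. We borrow that use. At a single time point the sign follows from concavity. The efficient score, however, combines a continuum of correlated comparisons, and optimal weights for correlated comparisons can be negative. Our main step is to determine when this is impossible.

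### 1.1 Model and notation

Let $T>0$ be the failure time, $C\in(0,\tau]$ the censoring time, $A\in\{0,1\}$ the treatment and $Z$ the covariates, with $T\perp C\mid A,Z$. We observe $A$, $Z$, $X=\min(T,C)$ and $\delta=1(T\le C)$. Put $N(t)=\delta\,1(X\le t)$ and $Y(t)=1(X\ge t)$. Suppressing the argument $Z$, write
$$S_a(t)=P(T>t\mid A=a,Z),\qquad K_a(t)=P(A=a,\,C\ge t\mid Z).$$
We call $K=(K_0,K_1)$ the *design*, and require $K_a(\tau)$ to be bounded away from zero.

A *baseline* is a function $R(t,z)$ that is absolutely continuous in $t\in[0,\tau]$, with almost everywhere positive derivative and $R(0,z)=0$. We require $R(\tau,z)$ to be bounded away from zero and infinity. The proportional odds model is
$$S_a(t)=\frac{e^{\beta a}}{e^{\beta a}+R(t,Z)}.\tag{1}$$
It is the case $H(x)=\log(1+x)$ of the transformation model
$$S_a(t)=\exp[-H\{e^{-\beta a}R(t,Z)\}],\tag{2}$$
where $H\in C^\infty[0,\infty)$ is known, $H(0)=0$, $H'>0$ and $H(\infty)=\infty$.

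A *working law* consists of a value $b$, a baseline $\tilde R$ and a design $\tilde K$. Let $\tilde S_a=\exp(-\tilde\Lambda_a)$ be its survival functions, and set $\theta=e^b$ and $\tilde M(t)=N(t)-\int_0^tY\,d\tilde\Lambda_A$. We write $U=U(b,\tilde R,\tilde K)$ for the efficient score computed at the working law. Thus $S_{\rm eff}=U(\beta,R,K)$, and the information is $I=E S_{\rm eff}^2$. Expectations refer to the true law.

## 2 Efficient score under a misspecified baseline

We first show that the score has nonnegative weights over time. All proofs are in Appendices B and C.

**Lemma 1.** *In model (1), for every working law and every value of $Z$, there is a finite nonnegative measure $\mu$ on $(0,\tau]$ such that*
$$U=\int_0^\tau(1-2A)k_A\,d\tilde M,\qquad k_a(t)=\frac{1}{\tilde K_a(t)\tilde S_a(t)}\int_{[t,\tau]}(\theta^a+\tilde R)\,d\mu.\tag{3}$$
*The measure charges every interval of positive length, and $0\le k_a\le1$. The conditional variance of $U$ under the working law is $\int\tilde R\,d\mu$. All these quantities are given by the linear initial value problem in Appendix A.*

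If $b=\beta$ and $\tilde R=R$, then $\tilde M$ is a martingale and $EU=0$ for every $\tilde K$. This is one half of double robustness. The following theorem describes the other half.

**Theorem 1.** *Let $U$ be the score (3) with $\tilde K=K$. Let the true survival functions be arbitrary, with $0<S_a<1$ on $(0,\tau]$, and use (1) to define $R(t,Z)$ and $\beta=\beta(t,Z)$. Then*
$$EU=E\int\{(e^\beta-\theta)w_1+(1-\theta)w_0\}\,d\mu,\tag{4}$$
*where*
$$w_1=\frac{R(\theta+\tilde R)^2}{\theta(e^\beta+R)(\theta+R)}>0,\qquad w_0=\frac{(\tilde R-R)^2}{(1+R)(\theta+R)}\ge0.$$
*Hence, at any root of $EU(b,\tilde R,K)=0$, the odds ratio $e^b$ is a weighted average of $1$ and the true odds ratios.*

*Under model (1) a root exists. If $\beta=0$, the only root is zero. If $\beta\ne0$, every root satisfies*
$$0<b/\beta\le1,$$
*and $\beta$ is a root if and only if $\tilde R(\cdot,Z)=R(\cdot,Z)$ almost surely.*

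The identity (4) is exact. An error in the baseline acts like an admixture of subjects on whom the treatment has no effect.

## 3 Confidence bounds

Suppose that $K=K^{\xi_0}$ belongs to a family of designs indexed by a compact Euclidean set $\Xi$, with $K_a^\xi(\tau)\ge\epsilon>0$. Assume that $\xi\mapsto K_a^\xi$ is Lipschitz, uniformly in $z$, for the supremum norm plus total variation in $t$. A known design is a special case.

We have $n$ independent observations and an estimator $\hat\xi\in\Xi$. Let $\hat R$ be any baseline fitted on independent data, subject only to $\epsilon\le\hat R(\tau,z)\le1/\epsilon$. Let $\bar U(b,\xi)$ be the sample mean of $U(b,\hat R,K^\xi)$, and let $\hat\sigma(b,\xi)$ be the larger of its sample standard deviation and $1/\log n$. Fix $\bar b>0$ and $0<\alpha<1/2$, and let $z_\alpha$ be the upper $\alpha$ normal quantile. Define
$$L_n=\inf\left\{b\in[0,\bar b]:\ \sqrt n\,\bar U(b,\xi)\le z_\alpha\hat\sigma(b,\xi)\text{ for some }\xi\in\Xi\text{ with }|\xi-\hat\xi|\le n^{-1/4}\right\},$$
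with $L_n=\bar b$ if the set is empty. Put $\alpha_n=P(|\hat\xi-\xi_0|>n^{-1/4})$.

**Theorem 2.** *(a) Let the true survival functions be as in Theorem 1, with $\beta(t,Z)\le\beta^*$ for a constant $\beta^*\ge0$. Then*
$$P(L_n>\beta^*)\le\alpha+\alpha_n+o(1),$$
*where the $o(1)$ term depends only on $n$, $\alpha$ and $\epsilon$.*

*(b) Suppose that model (1) holds with $0<\beta<\bar b$, that $\alpha_n\to0$, and that*
$$\Delta_n^2:=\int\sup_t|\hat R(t,z)-R(t,z)|^2\,dP(z)=o_p(n^{-1/2}).$$
*Then $L_n$ is asymptotically equivalent to the efficient Wald bound:*
$$\sqrt n(L_n-\beta)=\frac1{I\sqrt n}\sum_{i=1}^nS_{{\rm eff},i}-\frac{z_\alpha}{\sqrt I}+o_p(1).$$

Part (a) requires neither proportional odds nor any convergence of $\hat R$. Negative effects are handled by exchanging the treatment labels. No procedure can give a matching bound on the other side.

**Proposition 1.** *Fix a design and a nonatomic distribution of $Z$. Suppose that a statistic $\bar L_n$ satisfies $P(\bar L_n\ge\beta)\ge1-\alpha$ for all $(\beta,R)$ in model (1). Then $P(\bar L_n=\infty)\ge1-\alpha$ whenever $\beta>0$.*

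## 4 Other transformation models

In model (2) the error has survival function $\bar F(x)=\exp\{-H(e^x)\}$ and density $f=-\bar F'$. Define
$$c(x)=1-H''(x)/H'(x)^2.$$
This is the cross-ratio function of Oakes (1989). When $e^{-H}$ is the Laplace transform of a frailty, $c-1$ is the squared coefficient of variation of the frailty among survivors.

**Theorem 3.** *For model (2) the following are equivalent.*

*(i) For every covariate distribution, design $K$, effect $\beta$ and pair of baselines $R,\tilde R$, each root of $EU(b,\tilde R,K)=0$ satisfies $|b|\le|\beta|$.*

*(ii) The density $f$ is log-concave and $c$ is nondecreasing.*

*Under (ii), each root also has the same sign as $\beta$.*

Log-concavity of $f$ is equivalent to $xH'(x)c(x)$ being nondecreasing (Appendix A). We apply the theorem to the two families in common use (Zeng and Lin, 2006).

For the $G^\rho$ family, $H(x)=\rho^{-1}\log(1+\rho x)$ and $c\equiv1+\rho$. Condition (ii) holds for all $\rho\ge0$.

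For the Box–Cox family, $H(x)=\{(1+x)^\lambda-1\}/\lambda$ with $\lambda\ge0$, and $c(x)=1+(1-\lambda)(1+x)^{-\lambda}$. This function decreases when $0<\lambda<1$, and it is negative near zero when $\lambda>2$. Condition (ii) holds exactly when
$$\lambda\in\{0\}\cup[1,2].$$
Proportional odds, $\lambda=0$, is therefore an isolated case in this family. The inverse Gaussian frailty model, $\lambda=1/2$, can exaggerate.

## 5 Final remarks

Theorem 1 shows that $|\beta|$ is the largest value of $|b|$ attained by a population root as the working baseline varies. Of two baselines, the one with the larger limiting effect is the less biased. The bounds on the roots hold separately for each $b$, so they also cover baselines that are refitted at each $b$.

Some components of $Z$ may be unobserved, provided that the design and $\hat R$ do not depend on them. Then $L_n$ is also a lower bound for a positive effect conditional on those components.

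Theorem 2 assumes a finite-dimensional model for the design, and we have not treated nonparametric design estimators. The counterexamples in Theorem 3 use unequal allocation and treatment-dependent censoring. We do not know whether more transformation models qualify under balanced designs.

## Appendix

### Appendix A. Formulas

**Computing the score in model (1).** Put
$$s_a=\theta^a+\tilde R,\qquad Q_j=\sum_{a=0}^1\frac{s_a^j}{\theta^a\tilde K_a}\quad(j=0,1,2).$$
Solve
$$du=-v\,d\tilde R,\qquad d\kappa=-(Q_0u+Q_1v)\,d\tilde R,\qquad v=\frac{\kappa-Q_1u}{Q_2}\tag{5}$$
backwards from $(u,\kappa)(\tau)=(0,1)$. Then divide $u$, $v$ and $\kappa$ by $\kappa(0)$. The quantities in Lemma 1 are
$$\mu[t,\tau]=v(t),\qquad k_a=\frac{s_a(u+s_av)}{\theta^a\tilde K_a},\qquad\int\tilde R\,d\mu=u(0).\tag{6}$$
Reductions of efficient scores to linear equations are classical; see Dabrowska (2007) and the references there. What we need in addition is that $v$ is nonnegative and nonincreasing.

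We do not use the integro-differential equation in Lemma 2 of Rava et al. (2023), because the integration by parts in its proof omits a boundary term at $\tau$. For the efficient score, the conditional expectation set to zero there equals the constant $(1-e^{-\beta})u(0)$.

**Notation for model (2).** Define
$$\ell(x)=xH'(x),\qquad\gamma=c\,\ell,\qquad\psi=1+\ell-\gamma.$$
Then $\psi(x)=x\ell'(x)/\ell(x)$, $f(\log x)=\ell(x)e^{-H(x)}$ and $(\log f)'(\log x)=1-\gamma(x)$. Thus $f$ is log-concave exactly when $\gamma$ is nondecreasing. Note that $\gamma(0)=0$.

For fixed $Z$ we use $r=\tilde R(t)\in[0,\bar r]$ as the time scale. A subscript $a$ on $\ell,c,\gamma$ or $\psi$ means evaluation at $\theta^{-a}r$. Put
$$y_a=\tilde K_a\tilde S_a,\qquad s_a=r/\ell_a=\theta^a/H'(\theta^{-a}r).$$
This agrees with the earlier $s_a$ in model (1). Differentiation in $r$ gives
$$d\tilde\Lambda_a=dr/s_a,\qquad s_a'=c_a-1,\qquad s_a(r/s_a)'=\psi_a.$$
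Finally, let
$$D=s_1(S_1/\tilde S_1-1)-s_0(S_0/\tilde S_0-1).$$

### Appendix B. Proofs of the main results

**Proof of Lemma 1.** In model (1), $c=2$ and $\gamma(x)=2x/(1+x)$. Lemmas 2 and 3 in Appendix C give $\mu\ge0$, the representation (3) and the variance formula. We use the functions $m_a$ and $B_a$ of Lemma 2(c).

Differentiating $s_0B_0+s_1B_1=r$ gives
$$k_0+k_1=\kappa:=1-B_0-B_1.$$
This holds almost everywhere, and then on all of $(0,\bar r]$ by left continuity. Hence $0\le k_a\le1$, and $\kappa$ is nonincreasing.

Put $v(r)=\mu[r,\bar r]$ and $u(r)=\int_r^{\bar r}v$. Then $m_a=u+s_av$. Since $\tilde S_a=\theta^a/s_a$, we obtain (6). It follows that $\kappa=Q_1u+Q_2v$ and $\kappa'=-\sum_ak_a/s_a=-(Q_0u+Q_1v)$. So $(u,\kappa)$ solves (5), with $u(\bar r)=0$ and $\kappa(0)=1$. Uniqueness for linear equations rules out $\kappa(\bar r)=0$. This justifies the normalization in Appendix A and shows that $\mu\{\bar r\}=\kappa(\bar r)/Q_2(\bar r)>0$.

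If $\mu$ vanished on an open interval, each $m_a$ would be a positive constant there. Each $k_a=m_a/y_a$ would then be strictly increasing, contradicting the monotonicity of $\kappa$. ∎

**Proof of Theorem 1.** By Lemma 2(c), $E(U\mid Z)=\int D\,d\mu$. Put $S_a^\circ=\theta^a/(\theta^a+R)$, so that $S_0^\circ=S_0$. Direct calculation gives
$$s_a\left(\frac{S_a^\circ}{\tilde S_a}-1\right)=\tilde R-R+\frac{(\tilde R-R)^2}{\theta^a+R},\qquad\frac{s_1(S_1-S_1^\circ)}{\tilde S_1}=(e^\beta-\theta)w_1.$$
Hence $D=(e^\beta-\theta)w_1+(1-\theta)w_0$, which proves (4). The functions $w_0$, $w_1$ and $e^\beta w_1$ are bounded, and $\mu$ has mass at most $m_0(0+)\le1$. At a root we therefore have
$$\theta=\frac{E\int(e^\beta w_1+w_0)\,d\mu}{E\int(w_1+w_0)\,d\mu}.$$
Since $E\int w_1\,d\mu>0$, the claims on the location of the roots follow.

Under model (1), the mean at $b=\beta$ is $(1-e^\beta)E\int w_0\,d\mu$. For $\beta\ne0$ it vanishes only if $\tilde R=R$, because $w_0$ is continuous and $\mu$ charges every interval. The mean at $b=0$ is $(e^\beta-1)E\int w_1\,d\mu$. These two means have weakly opposite signs, and the mean is continuous in $b$ by Lemma 4. So a root exists. ∎

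**Proof of Theorem 2.** Expectations are taken conditionally on $\hat R$. Write $\mathbb G_nU=\sqrt n(\bar U-EU)$.

(a) We may assume $\beta^*<\bar b$. Let $U=U(\beta^*,\hat R,K)$, with standard deviation $\sigma$. By (4), $EU\le0$. By Lemma 1, $|U|\le1+\log(1+1/\epsilon)$. If $L_n>\beta^*$ and $|\hat\xi-\xi_0|\le n^{-1/4}$, then $\mathbb G_nU>z_\alpha\hat\sigma(\beta^*,\xi_0)$. We bound the probability of this last event.

If $\sigma<(\log n)^{-2}$, Chebyshev's inequality gives the bound $(z_\alpha\log n)^{-2}$. Otherwise the Berry–Esseen error for $\mathbb G_nU/\sigma$ is $O\{1/(\sigma\sqrt n)\}$. The ratio of the sample variance to $\sigma^2$ then differs from one by $O\{1/(n\sigma^2)\}$ in mean square. So the probability is at most $\alpha+o(1)$, with the stated uniformity.

(b) Decrease $\epsilon$ if necessary so that $R$ satisfies the same bounds as $\hat R$. With probability tending to one, every $\xi$ in the definition of $L_n$ satisfies $|\xi-\xi_0|\le2n^{-1/4}$. All estimates below are uniform over such $\xi$ and over $b\in[0,\bar b]$. Put $\Delta(Z)=\sup_t|\hat R-R|$.

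Lemma 2(b) gives
$$E(U\mid Z)=\sum_a(2a-1)\int\frac{K_a}{K_a^\xi}\,m_a\,d(S_a/\tilde S_a-1).$$
Here $m_a$ is monotone with values in $[0,1]$, and $\sup_t|S_a/\tilde S_a-1|=O\{|b-\beta|+\Delta(Z)\}$. Integration by parts shows that replacing $K_a/K_a^\xi$ by one costs $O[n^{-1/4}\{|b-\beta|+\Delta(Z)\}]$. After this replacement the expression equals $\int D\,d\mu$. Therefore
$$EU=(\beta-b)\{I_n(b,\xi)+O(n^{-1/4})\}+O(\Delta_n^2+n^{-1/4}\Delta_n),\tag{7}$$
where
$$I_n(b,\xi)=\frac{e^\beta-e^b}{\beta-b}\,E\int w_1\,d\mu,$$
the quotient being $e^\beta$ at $b=\beta$. The last term in (7) is $o_p(n^{-1/2})$.

The lower bound on $\mu\{\tau\}$ in Lemma 4 keeps $I_n$ away from zero. The quotient times $w_1$ equals $\hat R+O\{|b-\beta|+\Delta(Z)\}$. Lemmas 1 and 4 then give
$$I_n(b,\xi)=I+O(|b-\beta|+n^{-1/4}+\Delta_n).$$

By Lemma 4, the scores are Lipschitz in $(b,\xi)$ with a nonrandom constant. For such a class, the expected supremum of the increments of $\mathbb G_n$ over a ball is at most a constant times its radius (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Lemma 4 and Chebyshev's inequality also give $\mathbb G_n\{U(\beta,\hat R,K)-S_{\rm eff}\}=o_p(1)$. Hence $\sup|\mathbb G_nU|=O_p(1)$. For each fixed $M$, uniformly over $|b-\beta|\le M/\sqrt n$, we obtain
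$$\sqrt n\,\bar U(b,\xi)=\mathbb G_nS_{\rm eff}-I\sqrt n(b-\beta)+o_p(1),\qquad\hat\sigma^2(b,\xi)=I+o_p(1).\tag{8}$$
For $b\le\beta-M/\sqrt n$, (7) bounds $\sqrt n\,\bar U$ below by a fixed positive multiple of $M$ minus $O_p(1)$, while $\hat\sigma$ is bounded. For large $M$, all these values are therefore excluded from the set defining $L_n$ with probability arbitrarily close to one. The expansion now follows from (8). ∎

**Proof of Proposition 1.** Fix $(\beta,R)$ with $\beta>0$, and let $\beta'>\beta$. Wang and Louis (2003) constructed a random variable $\zeta$ such that
$$E\operatorname{expit}(x+\zeta)=\operatorname{expit}(x\beta/\beta')\quad\text{for all }x,$$
where $\operatorname{expit}(x)=1/(1+e^{-x})$. We use it in a mixture argument of the kind in Robins and Ritov (1997).

Split the covariate space into $m$ cells of equal probability, and draw independent copies $\zeta_1,\dots,\zeta_m$. Consider model (1) with effect $\beta'$ and baseline $R^{\beta'/\beta}e^{-\zeta_j}$ on cell $j$. Its survival functions average to those of $(\beta,R)$. Thus, when the $n$ covariates fall in distinct cells, the mixture of sample laws coincides with the sample law under $(\beta,R)$. The complementary event has probability at most $n^2/(2m)$. Therefore
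$$P_{\beta,R}(\bar L_n\ge\beta')\ge1-\alpha-n^2/(2m).$$
Let $m\to\infty$ and then $\beta'\to\infty$. ∎

**Proof of Theorem 3.** Put $x=\log\tilde R$ and $h=\log(R/\tilde R)$. Since $\ell_a\tilde S_a=f(x-ab)$,
$$\frac Dr=\frac{\bar F(x+h-\beta)-\bar F(x+h-b)}{f(x-b)}-\int_0^h\left\{\frac{f(x-b+w)}{f(x-b)}-\frac{f(x+w)}{f(x)}\right\}dw.\tag{9}$$

*(ii) implies (i).* The first term in (9) has the sign of $\beta-b$. By log-concavity, the expression in braces has weakly the sign of $bw$. So the integral has weakly the sign of $b$, whatever the sign of $h$. It follows that $D<0$ if $b>\beta$ and $b\ge0$, and that $D>0$ if $b<\beta$ and $b\le0$. By Lemmas 2 and 3, $E(U\mid Z)=\int D\,d\mu$ for a nonzero measure $\mu\ge0$. Neither range of $b$ can therefore contain a root. This proves (i) and the statement about signs.

*(i) implies (ii).* Take no covariates, $b>0$ and $\tilde R$ linear in $t$, so that $\bar r$ is arbitrary. We use the functionals $J$ and $\mathcal L$ of Lemma 2.

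*Step 1: a necessary inequality.* Let $\phi$ be smooth with compact support in $(0,\bar r)$. For small $\eta$, the function $R=re^{\eta\phi(r)}$ is a baseline. By Lemma 2(a,b), $EU=\mathcal L(D)$, and $D$ is jointly smooth in $(r,\beta,\eta)$.

At $(\beta,\eta)=(b,0)$, formula (9) gives $D=0$ and $\partial_\beta D=r$. At $\beta=b$ it gives, in the $C^1$ norm,
$$D=-\tfrac12\eta^2j+O(\eta^3),\qquad j=r\phi^2(\gamma_0-\gamma_1).$$
Since $\mathcal L(r)>0$, the implicit function theorem gives a solution of $EU=0$ with
$$\beta=b+\eta^2\frac{\mathcal L(j)}{2\mathcal L(r)}+o(\eta^2).$$
If $\mathcal L(j)<0$, then $0<\beta<b$ for small $\eta\neq0$. Thus (i) requires
$$\mathcal L(j)\ge0\quad\text{for every design, every }b>0\text{ and every }\phi.\tag{10}$$

*Step 2: a family of designs.* Fix $r_1\in(0,\bar r)$. For small $\omega>0$, take $K_0\equiv\omega$. Take $K_1=1-\omega$ on $[0,r_1]$ and $K_1=\omega^2$ afterwards. With $d\nu_a=\tilde S_a\,dr/s_a$,
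$$\frac{J(g)}\omega=\frac{1-\omega}\omega\int_0^{r_1}k_1[g]^2d\nu_1+\int_0^{\bar r}k_0[g]^2d\nu_0+\omega\int_{r_1}^{\bar r}k_1[g]^2d\nu_1.$$
Let $g^*(r)=r$ on $[0,r_1]$ and $g^*(r)=r_1s_0(r)/s_0(r_1)$ afterwards. Then $k_1[g^*]=0$ on $[0,r_1]$, and $k_0[g^*]=\psi_01_{[0,r_1]}$. The minimizer $g_\omega$ therefore satisfies
$$J(g_\omega)/\omega\le\int_0^{r_1}\psi_0^2\,d\nu_0+O(\omega).$$
As $\omega\to0$, this forces $k_1[g_\omega]\to0$ in $L^2(0,r_1)$. Hence $g_\omega'\to1$ and $k_0[g_\omega]\to\psi_0$ in $L^2(0,r_1)$. The same inequality then forces $k_0[g_\omega]\to0$ in $L^2(r_1,\bar r)$. Thus $g_\omega\to g^*$ in $\mathcal G$.

*Step 3: log-concavity.* The first expression for $\mathcal L$ in (11) gives
$$\frac{\mathcal L(j)}\omega\longrightarrow\left(\frac{\tilde S_0\psi_0j}{s_0}\right)(r_1)-\int_0^{r_1}\frac j{s_0}\,d(\tilde S_0\psi_0).$$
This limit is nonnegative by (10). Take $0\le\phi\le1$ with $\phi(r_1)=1$, and shrink its support to $r_1$. The integral tends to zero. Since $r_1$ and $b$ are arbitrary,
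$$\psi(x)\{\gamma(x)-\gamma(x')\}\ge0\qquad(0<x'<x).$$
If $\psi(x)<0$, letting $x'\to0$ gives $\gamma(x)\le0$, which contradicts $\psi=1+\ell-\gamma$. So $\psi\ge0$, and $\ell$ is nondecreasing. Where $\psi(x)>0$ we get $\gamma(x)\ge\gamma(x')$ directly. Where $\psi(x)=0$ we have $\gamma(x)=1+\ell(x)\ge1+\ell(x')\ge\gamma(x')$. Thus $\gamma$ is nondecreasing, so $f$ is log-concave and $c\ge0$.

*Step 4: monotonicity of $c$.* For $\phi$ supported in $(r_1,\bar r)$, the second expression in (11) gives
$$\frac{\mathcal L(j)}{\omega^2}\longrightarrow-\int\frac j{s_1}\,(\tilde S_1k_1[g^*])'\,dr.$$
Put $q=r-g^*$. At $r_1+$ we have $q=0$, $q'=\psi(r_1)$ and $q''=-\ell(r_1)c'(r_1)$. Using $k_1[g^*]=q'-qs_1'/s_1$ and $\tilde S_1'=-\tilde S_1/s_1$, we find
$$-(\tilde S_1k_1[g^*])'(r_1+)=\tilde S_1(r_1)\left\{\ell(r_1)c'(r_1)+\frac{\psi(r_1)\gamma(r_1/\theta)}{r_1}\right\}.$$
Suppose that $c'(r_1)<0$. Since $c\ge0$, we must have $c(r_1)>0$, and so $\gamma(r_1)>0$. As $\theta\to\infty$, $\gamma(r_1/\theta)\to0$. For large $\theta$ the expression in braces is therefore negative, while $\gamma_0>\gamma_1$ near $r_1$. A nonzero $\phi$ supported just to the right of $r_1$ then violates (10) for small $\omega$. Hence $c'\ge0$. ∎

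### Appendix C. Additional lemmas

Let $\mathcal G$ be the Hilbert space of absolutely continuous functions $g$ on $[0,\bar r]$ with $g(0)=0$ and finite norm $\|g'\|_{L^2}$. Put
$$k_0[g]=s_0(g/s_0)',\qquad k_1[g]=s_1\{(r-g)/s_1\}',\qquad J(g)=\sum_a\int y_ak_a[g]^2\,\frac{dr}{s_a}.$$

**Lemma 2.** *(a) In model (2), $U=\int(1-2A)k_A\,d\tilde M$, where $k_a=k_a[g]$ and $g$ is the unique minimizer of $J$. The minimizer is characterized by*
$$\mathcal L(j):=\int y_0k_0\,d(j/s_0)=\int y_1k_1\,d(j/s_1)\qquad\text{for all }j\in\mathcal G.\tag{11}$$
*The conditional variance of $U$ under the working law is $\mathcal L(r)>0$.*

*(b) Whenever each $k_a$ is integrable with respect to $dS_a$,*
$$E(U\mid Z)=\sum_a(2a-1)\int K_a\tilde S_ak_a\,d(S_a/\tilde S_a).$$

*(c) For a finite measure $\mu$ on $(0,\bar r]$, put*
$$m_a(r)=\int_{[r,\bar r]}s_a\,d\mu,\qquad B_a(r)=\int_0^r\frac{m_a}{y_as_a}.$$
*If $s_0B_0+s_1B_1=r$, then $k_a=m_a/y_a$ and $\mathcal L(j)=\int j\,d\mu$. If also $\tilde K=K$, then $E(U\mid Z)=\int D\,d\mu$.*

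**Proof.** (a) Perturbing $\tilde R$ in the direction $g(\tilde R)$ changes $\tilde\Lambda_a$ at rate $g/s_a$. Perturbing $b$ changes it at rate $-ar/s_a$. The sum of the two scores is therefore
$$\int s_A\{(g-Ar)/s_A\}'\,d\tilde M=\int(1-2A)k_A[g]\,d\tilde M,$$
and its conditional variance is $J(g)$. Directions with bounded $g'$ give valid submodels and are dense in $\mathcal G$. The scores for censoring and for the law of $(A,Z)$ are orthogonal to these integrals. Since $g$ may depend freely on $Z$, the efficient score is found by minimizing $J$ for each $Z$.

The map $g\mapsto k_0[g]$ is an isomorphism from $\mathcal G$ onto $L^2$. So $J$ is strictly convex and coercive, and (11) is its normal equation. At the minimizer, $J(g)=\mathcal L(g)+\mathcal L(r-g)=\mathcal L(r)$. If this were zero, we would have $g=0$ and $\psi_1\equiv0$, contrary to $\psi(0)=1$.

(b) Conditionally independent censoring gives
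$$E\{1(A=a)\,d\tilde M\mid Z\}=-K_a(dS_a+S_a\,d\tilde\Lambda_a)=-K_a\tilde S_a\,d(S_a/\tilde S_a).$$

(c) Take $g=s_0B_0$. Then $r-g=s_1B_1$, so $k_a[g]=m_a/y_a$. By Fubini's theorem, $\int m_a\,d(j/s_a)=\int j\,d\mu$ for both values of $a$, which verifies (11). Applying Fubini's theorem in (b) gives the last claim. ∎

**Lemma 3.** *If $f$ is log-concave and $c$ is nondecreasing, there is a nonzero finite measure $\mu\ge0$ on $(0,\bar r]$ with $s_0B_0+s_1B_1=r$.*

The proof follows the equilibrium measure argument of potential theory (Frostman, 1935). Gatheral et al. (2012) use convexity in a similar way for translation invariant kernels. Our kernel is not translation invariant, and the relevant convexity is in $1/r$.

**Proof.** Since $\gamma$ is nondecreasing from zero, $c\ge0$. Also $\ell$ is nondecreasing, because $1/\ell(e^x)=\int_0^\infty f(x+w)/f(x)\,dw$ is nonincreasing in $x$.

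*Step 1: convexity.* Put
$$V_a(r)=\int_0^r\frac1{y_as_a},\qquad p_a=\frac{V_a}{\ell_a}=\frac{s_aV_a}r.$$
The function $p_a$ extends to a positive continuous function on $[0,\bar r]$. We claim that $1/\ell_a=s_a/r$ and $p_a$ are convex functions of $1/r$.

If a function is convex in $r$, its quotient by $r$ is convex in $1/r$. So it suffices to show that $s_a$ and $s_aV_a$ are convex. The first has the nondecreasing derivative $c_a-1$. For the second, almost everywhere,
$$(s_aV_a)'=(1/y_a-V_a)+c_aV_a.$$
The term $c_aV_a$ is nondecreasing. So is the other term, because $d(1/y_a-V_a)=\tilde S_a^{-1}\,d(1/\tilde K_a)\ge0$. This proves the claim.

*Step 2: the equilibrium measure.* Define
$$\Gamma(r,x)=\sum_a\frac{V_a(r\wedge x)}{\ell_a(r)\ell_a(x)}=\sum_a\frac{p_a(r\wedge x)}{\ell_a(r\vee x)}.$$
The second expression is continuous from $[0,\bar r]^2$ to $(0,\infty]$ and is infinite only at $(0,0)$. Hence $\iint\Gamma\,dW\,dW$ is lower semicontinuous on the weakly compact set of probability measures on $[0,\bar r]$. Let $W$ be a minimizer. The minimum $\mathcal E$ is finite and positive, and $W\{0\}=0$.

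The function $\Phi(r)=\int\Gamma(r,x)\,W(dx)$ is continuous on $(0,\bar r]$. Perturbing $W$ toward a point mass at $r$ shows that $\Phi(r)\ge\mathcal E$. Since $\int\Phi\,dW=\mathcal E$, equality holds at every positive point of the support of $W$.

*Step 3: equality everywhere.* Consider a maximal interval of $(0,\bar r]$ outside the support. On it, $\Phi$ is a linear combination of the functions $p_a$ and $1/\ell_a$ with constant nonnegative coefficients. So $\Phi$ is convex in $1/r$ there. There are three cases.

- If both endpoints are positive support points, convexity gives $\Phi\le\mathcal E$.
- If the interval is $(0,r_0)$, only the $p_a$ appear. Then $\Phi$ is bounded and convex on the half-line $1/r\ge1/r_0$, and hence nonincreasing in $1/r$. So $\Phi\le\Phi(r_0)=\mathcal E$.
- If the interval is $(r_0,\bar r]$, only the $1/\ell_a$ appear. They are nonincreasing in $r$, so again $\Phi\le\Phi(r_0)=\mathcal E$.

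Thus $\Phi\equiv\mathcal E$ on $(0,\bar r]$.

*Step 4: the weights.* Set $\mu(dr)=W(dr)/(\mathcal Er)$. By Tonelli's theorem, $\sum_aB_a/\ell_a=\Phi/\mathcal E=1$, which is the required identity. Differentiating $\sum_as_aB_a=r$ gives, almost everywhere,
$$\sum_am_a/y_a=1-\sum_a(c_a-1)B_a.$$
The right side is bounded, because $0\le B_a\le\ell_a$. So the monotone function $m_0$ is bounded. As $s_0$ is bounded away from zero, $\mu$ is finite. ∎

**Lemma 4.** *In model (1), consider working laws with $|b|\le\bar b$, $\tilde K_a(\tau)\ge\epsilon$ and $\tilde R(\tau)\le1/\epsilon$. Then $\mu\{\tau\}$ is bounded away from zero. For each observation, $U$ and $\int\tilde R\,d\mu$ are Lipschitz functions of $(b,\tilde R,\tilde K)$, with the supremum norm in $t$ on $\tilde R$ and $\tilde K$. The constants depend only on $\bar b$ and $\epsilon$.*

**Proof.** Before normalization, $\mathbf x=(u,\kappa)^\top$ solves
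$$\mathbf x(t)=(0,1)^\top+\int_t^\tau\mathbf P\mathbf x\,d\tilde R.$$
Here the matrix $\mathbf P(t)$ is a smooth function of $(b,\tilde R(t),\tilde K_0(t),\tilde K_1(t))$, which ranges over a compact set. So $\mathbf P$ has uniformly bounded supremum and variation. By Gronwall's inequality, the same holds for $\mathbf x$. The proof of Lemma 1 gives $\kappa(0)\ge1$ and $\mu\{\tau\}=1/\{\kappa(0)Q_2(\tau)\}$, which proves the first claim.

Mark a second working law by $\dagger$. Then
$$(\mathbf x-\mathbf x^\dagger)(t)=\int_t^\tau\mathbf P(\mathbf x-\mathbf x^\dagger)\,d\tilde R+\int_t^\tau(\mathbf P-\mathbf P^\dagger)\mathbf x^\dagger\,d\tilde R+\int_t^\tau\mathbf P^\dagger\mathbf x^\dagger\,d(\tilde R-\tilde R^\dagger).$$
The second term is bounded by a constant times the distance between the two parameter triples. So is the third, after integration by parts. Gronwall's inequality gives the same bound for $\mathbf x-\mathbf x^\dagger$.

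By (6), $\int\tilde R\,d\mu$ and $k_a$ are therefore Lipschitz, and $k_a$ has uniformly bounded variation. Finally,
$$U=(1-2A)\left\{\delta k_A(X)-\int_0^Xk_A\,d\tilde\Lambda_A\right\},$$
and one more integration by parts proves the claim for $U$. ∎
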